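\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Len}{Len}

\title{Muon on the Stiefel Manifold Solves the Procrustes Problem in Time $\pi p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewon is the exact Muon update for $n\times p$ matrices with orthonormal columns. We ask how long its continuous-time limit needs to minimize a linear function, and whether exactness matters. For $n\ge 2p$ and almost every initial point, we prove that every trajectory reaches the global minimizer by time $\pi p$, regardless of the conditioning of the data. The constant is sharp. In the same units, the worst case of the canonical Riemannian gradient flow is exactly $\pi p(p+1)/2$. Smoothed polar factors and stabilized Newton--Schulz iterations do no better than that, however accurate they are. We also obtain the sharp gap-free bound $\pi p/2$ for computing a dominant eigenspace from a warm start, or from almost any start in the spiked model. The upper bounds for Skewon follow from a monotonicity law for the inertia of a symmetric matrix pencil.
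\end{abstract}

\section{Introduction}

The Muon optimizer~\cite{jordan} replaces a gradient by its polar factor and thereby performs steepest descent in the spectral norm. On the Stiefel manifold
\[
\St(n,p)=\{X\in\R^{n\times p}\mid X^\top X=I_p\},\qquad n>p,
\]
the corresponding direction for a smooth objective $f$ solves the \emph{Stiefel Muon problem} (SMP)
\begin{equation}\label{eq:smp}
\min\ \langle \nabla f(X),B\rangle
\quad\text{subject to}\quad \|B\|_2\le1,\quad B\in T_X\St(n,p).
\end{equation}
Solonko, Molozhavenko and Rakhuba~\cite{skewon} solved this problem in closed form and called the resulting method \emph{Skewon}. Their convergence theorem produces an iterate with gradient norm at most $\varepsilon$, using step sizes whose sum is proportional to $1/\varepsilon$. Stationarity guarantees of this kind also hold for methods that do not solve the SMP~\cite{yanglai}. They therefore leave open what the exact solution achieves along a whole trajectory.

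We study this question in the case where the input of the SMP is held fixed, that is, for a linear objective
\begin{equation}\label{eq:P}
f(X)=-\langle A,X\rangle,\qquad A\in\R^{n\times p},\quad \rank A=p. \tag{P}
\end{equation}
This is the orthogonal Procrustes problem, with unique minimizer $X_*=\msign(A)$. It is non-convex and can be arbitrarily ill-conditioned. When the singular values of $A$ are distinct, it has $2^p$ stationary points. We treat in parallel the symmetric eigenvalue problem
\begin{equation}\label{eq:E}
f(X)=-\tfrac12\tr(X^\top CX),\qquad C=C^\top\in\R^{n\times n}. \tag{E}
\end{equation}

As the step sizes tend to zero, Skewon becomes a flow that has unit speed in the spectral norm away from stationary points. Its time is both the sum of the step sizes and the spectral length of the path. Other methods can thus be compared with it by the spectral length of their paths, which does not depend on how their steps are scaled. \emph{How long can the Skewon flow take, and is the answer different for an approximate polar factor?}

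We prove the following.
\begin{itemize}
\item For both problems the flow reduces to one system of matrix equations (Section~\ref{sec:flow}), along which the inertia of a pencil is monotone (Section~\ref{sec:inertia}).
\item From an explicit open set of initial points, every trajectory solves~\eqref{eq:P} by time $\pi p$ and~\eqref{eq:E} by time $\pi p/2$. Both constants are sharp. The set has full measure for~\eqref{eq:P} with $n\ge2p$ and for~\eqref{eq:E} in the spiked model (Section~\ref{sec:term}).
\item For~\eqref{eq:P} with $n\ge2p$ and distinct singular values, the canonical gradient flow has worst-case length exactly $\pi p(p+1)/2$. The same lower bound holds for a general class of $C^1$ approximations of the polar factor (Section~\ref{sec:inexact}).
\item For the discrete algorithm with sufficiently small steps, a total step size of $\pi p$ suffices for any prescribed accuracy (Section~\ref{sec:discrete}).
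\end{itemize}

\subsection{Related Work}

The closest work is~\cite{skewon}, whose description of the solutions of the SMP is our starting point. Yang and Lai~\cite{yanglai} prove stationarity rates for a related spectral method and compare it numerically with Skewon on principal component analysis. Without constraints, Ma, Huang, Chi and Chen~\cite{ma} obtain condition-free iteration bounds for Muon on two model problems, using initializations for which the dynamics splits, exactly or approximately, into scalar recursions. Rhee, Simon and Karkada~\cite{rhee} find that Muon avoids slow saddle-to-saddle dynamics in matrix factorization. Gonon, Mu\c{s}at and Boumal~\cite{gonon} ask whether an exact polar factor is always preferable and show that inexactness can help at a fixed step size. Continuous-time models of Muon are studied in~\cite{peyre,liu}. The comparison of smoothed and exact flows in~\cite{liu} assumes that singular values stay away from zero. Our analysis needs neither this assumption nor a scalar splitting.

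Gradient flows for~\eqref{eq:P} and~\eqref{eq:E} are classical~\cite{helmke,dynnikov}. Our worst-case examples use the observation of Dynnikov and Veselov~\cite{dynnikov} that Grassmannians, embedded as sets of reflections, are invariant under such flows. Finite-time convergence of normalized and signed gradient flows, with problem-dependent times, is proved in~\cite{cortes}. Data-independent length bounds exist for gradient trajectories of polynomials, but they are exponential in the dimension~\cite{dacunto}. The pencil in Section~\ref{sec:inertia} was suggested by the $\tan2\theta$ theorem of Davis and Kahan~\cite{daviskahan} and by the theory of matrix phases~\cite{phases}. We know of no earlier global optimality guarantee for Skewon, and of no earlier form of the monotonicity law or the sharp bounds below.

\subsection{Notation}

We write $\mathbb{S}^n$ and $\mathcal{A}^n$ for the symmetric and the skew-symmetric $n\times n$ matrices, and $\sym$ and $\skw$ for the orthogonal projections onto them. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We put $|R|=(R^\top R)^{1/2}$, and $\msign(A)=A|A|^{-1}$ if $A$ has full column rank.

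Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order. For symmetric $F$, the symbol $\#\{\lambda(F)>c\}$ counts the eigenvalues above $c$ with multiplicity, and $\pos F=\#\{\lambda(F)>0\}$. We call $F$ definite or semidefinite \emph{on a subspace} if its quadratic form is so on that subspace. The spectral length of a curve is $\Len(X)=\int\|\dot X(t)\|_2\,dt$. Finally, $\mathcal{R}$ is a smooth retraction, and
\[
N(X)=-\skw\bigl(\nabla f(X)X^\top\bigr).
\]
The sign of $N$ is opposite to that in~\cite{skewon}.

\section{Skewon flow}\label{sec:flow}

This section defines the flow and brings it to a form common to both problems. We use the following result.

\begin{proposition}[{\cite[Propositions 1 and 2, Theorem 2, Remark 4]{skewon}}]\label{prop:source}
The optimal value of the SMP is $-\|N(X)\|_*$. A matrix $B$ is optimal if and only if $B=YX$ for some $Y$ with
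\begin{equation}\label{eq:Y}
Y\in\mathcal{A}^n,\qquad \|Y\|_2\le1,\qquad \langle N(X),Y\rangle=\|N(X)\|_*.
\end{equation}
If $N(X)\ne0$, every optimal $B$ has $\|B\|_2=1$.
\end{proposition}

A \emph{run} of Skewon is a sequence $X_{k+1}=\mathcal{R}_{X_k}(\eta_kB_k)$, where $\eta_k>0$ and $B_k$ solves the SMP at $X_k$. We assign to $X_k$ the time $t_k=\eta_0+\dots+\eta_{k-1}$. A \emph{Skewon trajectory} is a Lipschitz curve in $\St(n,p)$ such that $\dot X(t)$ solves the SMP at $X(t)$ for almost every $t$. Along it, $\frac{d}{dt}f(X)=-\|N(X)\|_*\le0$. This definition allows the rank of $N$ to change, and we never assume that trajectories are unique.

\begin{proposition}\label{prop:limit}
Consider a sequence of runs that reach time $T$ and whose largest step sizes tend to zero. A subsequence of their piecewise linear interpolants converges uniformly on $[0,T]$ to a Skewon trajectory. In particular, from every point there starts a trajectory defined for all $t\ge0$.
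\end{proposition}
\begin{proof}
See Section~\ref{app:limit}.
\end{proof}

If $\|U\|_2\le1$ and $\langle R,U\rangle=\|R\|_*$, then $Uv=u$ and $U^\top u=v$ for each singular pair $(u,v)$ of $R$ with a positive singular value. Hence
\begin{equation}\label{eq:polar}
U^\top R=R^\top U=|R|,\qquad RU^\top=UR^\top=|R^\top|.
\end{equation}
Our common form is the system
\begin{equation}\label{eq:system}
\dot F=|R|,\qquad \dot G=|R^\top|,\qquad \dot R=-\tfrac12(GU+UF).
\end{equation}
Here $F(t)\in\mathbb{S}^m$, $G(t)\in\mathbb{S}^q$ and $R(t)\in\R^{q\times m}$ are Lipschitz, and $U(t)$ is measurable with $\|U\|_2\le1$ and $\langle R,U\rangle=\|R\|_*$. Differential equations are understood almost everywhere. Note that $F$ and $G$ are nondecreasing in the semidefinite order.

\begin{proposition}[Moving frame]\label{prop:frame}
Let $X(t)$ be a Skewon trajectory. There is a Lipschitz curve $Q(t)\in O(n)$ with the following property.
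\begin{enumerate}
\item For~\eqref{eq:P}, put $S=\sym(AX^\top)$. Then $F=G=Q^\top SQ$ and $R=Q^\top NQ$ solve~\eqref{eq:system}.
\item For~\eqref{eq:E}, the first $p$ columns of $Q$ span the range of $X$, and the blocks of
\begin{equation}\label{eq:blocks}
Q^\top\bigl(C-\lambda_{p+1}(C)I\bigr)Q=\begin{bmatrix}F&R^\top\\R&-G\end{bmatrix},\qquad F\in\mathbb{S}^p,
\end{equation}
solve~\eqref{eq:system} in the time variable $2t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\dot X=YX$ with $Y$ as in~\eqref{eq:Y}. We choose the $Y$ of least Frobenius norm. It is a semialgebraic function of $(X,\dot X)$, so $Y(t)$ is measurable.

For~\eqref{eq:P}, put $W=AX^\top=S+N$. By~\eqref{eq:polar}, $NY=YN=-|N|$. Hence $\dot W=-WY=-SY+|N|$, whose symmetric and skew-symmetric parts are
\[
\dot S=|N|+\tfrac12(YS-SY),\qquad \dot N=-\tfrac12(SY+YS).
\]
Let $\dot Q=\frac12YQ$ and $Q(0)=I$. For any Lipschitz $M(t)$,
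\[
\tfrac{d}{dt}(Q^\top MQ)=Q^\top\bigl(\dot M+\tfrac12(MY-YM)\bigr)Q.
\]
For $M=S$ the commutators cancel, and for $M=N$ the commutator vanishes. This gives~\eqref{eq:system} with $U=Q^\top YQ$.

For~\eqref{eq:E}, put $\Pi=XX^\top$ and $Y'=(I-\Pi)Y\Pi+\Pi Y(I-\Pi)$. Then $\dot\Pi=Y'\Pi-\Pi Y'$. Let $\dot Q=Y'Q$, where $Q(0)$ is an orthogonal completion of $X(0)$. Then $Q^\top\Pi Q=\diag(I_p,0)$ for all $t$. Since $N=\frac12(C\Pi-\Pi C)$,
\[
Q^\top NQ=\frac12\begin{bmatrix}0&-R^\top\\R&0\end{bmatrix},\qquad
Q^\top Y'Q=\begin{bmatrix}0&-U^\top\\U&0\end{bmatrix},
\]
where $U$ is a block of $Q^\top YQ$. Thus $\|U\|_2\le1$ and $\langle R,U\rangle=\langle N,Y\rangle=\|N\|_*=\|R\|_*$. The derivative of~\eqref{eq:blocks} is its commutator with $Q^\top Y'Q$. By~\eqref{eq:polar}, this gives $\dot F=2|R|$, $\dot G=2|R^\top|$ and $\dot R=-(GU+UF)$.
\end{proof}

\section{Monotonicity of inertia}\label{sec:inertia}

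A bound that is independent of the data calls for a measure of progress that has no scale. We use an eigenvalue count. For a solution of~\eqref{eq:system}, a shift $c\in\R$ and an angle $\alpha\in[0,\pi/2)$, define
\[
\nu(t,c,\alpha)=\pos\begin{bmatrix}F(t)-cI&(\tan\alpha)\,R(t)^\top\\(\tan\alpha)\,R(t)&G(t)+cI\end{bmatrix}-q.
\]

\begin{theorem}[Monotonicity of inertia]\label{thm:inertia}
If $|\alpha_1-\alpha_0|\le t_1-t_0$, then $\nu(t_1,c,\alpha_1)\ge\nu(t_0,c,\alpha_0)$.
\end{theorem}

\begin{proof}
We may assume $t_1>t_0$. Put
\[
D=\begin{bmatrix}F-cI&0\\0&G+cI\end{bmatrix},\qquad
K=\begin{bmatrix}0&R^\top\\R&0\end{bmatrix},\qquad
E=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix}.
\]
The shift $c$ cancels in $DE+ED$. Therefore~\eqref{eq:polar} and~\eqref{eq:system} read
\[
EK=KE=|K|,\qquad \dot D=|K|,\qquad \dot K=-\tfrac12(DE+ED).
\]
Let $\alpha(t)$ be the affine function with $\alpha(t_i)=\alpha_i$, so that $|\dot\alpha|\le1$. Put $\tau=\tan\alpha$ and $H=D+\tau K$. Then $\dot\tau=(1+\tau^2)\dot\alpha$ and $HE+EH=DE+ED+2\tau|K|$. Consequently,
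\begin{equation}\label{eq:key}
\dot H+\tfrac{\tau}{2}(HE+EH)=(1+\tau^2)\bigl(|K|+\dot\alpha K\bigr)\succeq0.
\end{equation}
Let $\dot\Phi=\frac\tau2E\Phi$ and $\Phi(t_0)=I$. The matrix $\Phi(t)$ is invertible, and~\eqref{eq:key} gives $\frac{d}{dt}(\Phi^\top H\Phi)\succeq0$. By Sylvester's law of inertia, $\pos H=\pos(\Phi^\top H\Phi)$, and the latter is nondecreasing.
\end{proof}

We now move $\alpha$ back and forth between $\pi/2$ and $0$, changing $c$ at the turning points. Each round trip takes time $\pi$ and gains one eigenvalue.

\begin{proposition}\label{prop:count}
Suppose that a solution of~\eqref{eq:system} satisfies, for all $t\in[0,\pi p]$,
\[
\text{\rm(a)}\ \ \pos F(t)\ge p,\qquad\qquad
\text{\rm(b)}\ \ G(t)\text{ is positive semidefinite on }\ker R(t)^\top.
\]
Then $F(\pi p)$ is positive definite on a $p$-dimensional subspace of $\ker R(\pi p)$.
\end{proposition}

\begin{proof}
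Let $F_0(t)$ and $G_0(t)$ be the compressions of $F(t)$ to $\ker R(t)$ and of $G(t)$ to $\ker R(t)^\top$. We first evaluate $\nu$ at the two ends of the range of $\alpha$. Directly from the definition,
\begin{equation}\label{eq:zero}
\nu(t,c,0)=\#\{\lambda(F(t))>c\}-\#\{\lambda(G(t))\le-c\}.
\end{equation}
For fixed $t$ and $c>0$, and all $\alpha$ sufficiently close to $\pi/2$,
\begin{equation}\label{eq:infty}
\#\{\lambda(F_0(t))>c\}\le\nu(t,c,\alpha)\le\#\{\lambda(F_0(t))\ge c\}.
\end{equation}
To see this, apply to $D+\tau K$ the congruence that multiplies the range of $K$ by $\tau^{-1/2}$ and fixes $\ker K=\ker R\oplus\ker R^\top$. As $\tau\to\infty$, the result tends to
\[
K|_{\operatorname{range}K}\oplus(F_0-cI)\oplus(G_0+cI).
\]
With $r=\rank R$, the first summand has $r$ positive and $r$ negative eigenvalues. The third has order $q-r$ and is positive definite by~(b). Continuity of eigenvalues gives~\eqref{eq:infty}.

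Put $\ell(t)=\max\{0,-\lambda_q(G(t))\}$, a nonincreasing function. We show by induction on $j=0,\dots,p$ that
\begin{equation}\label{eq:claim}
\#\{\lambda(F_0(j\pi))>\ell(j\pi)\}\ge j.
\end{equation}
The case $j=0$ is trivial, and the case $j=p$ proves the proposition. Assume~\eqref{eq:claim} for some $j<p$, and let $s=j\pi+\pi/2$.

We first claim that $\lambda_{j+1}(F(s))>\ell(s)$. If $\ell(s)=0$, this follows from~(a). Otherwise take $c=\ell(s)$, so that $0<c\le\ell(j\pi)$ and $-c$ is an eigenvalue of $G(s)$. For $\alpha$ close to $\pi/2$, we obtain from~\eqref{eq:claim}, \eqref{eq:infty}, Theorem~\ref{thm:inertia} and~\eqref{eq:zero} that
\[
j\le\nu(j\pi,c,\alpha)\le\nu(s,c,0)\le\#\{\lambda(F(s))>c\}-1,
\]
which proves the claim.

Now choose $c'$ with $\ell(s)<c'<\lambda_{j+1}(F(s))$. Then $G(s)$ has no eigenvalue at or below $-c'$. For $\alpha$ close to $\pi/2$, we obtain from~\eqref{eq:zero}, Theorem~\ref{thm:inertia} and~\eqref{eq:infty} that
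\[
j+1\le\nu(s,c',0)\le\nu((j+1)\pi,c',\alpha)\le\#\{\lambda(F_0((j+1)\pi))\ge c'\}.
\]
Since $c'>\ell(s)\ge\ell((j+1)\pi)$, this is~\eqref{eq:claim} for $j+1$.
\end{proof}

\section{Finite termination}\label{sec:term}

In both problems, condition~(b) turns out to follow from condition~(a), which need only be checked at the initial point. We call $X\in\St(n,p)$ \emph{admissible} if
\[
\lambda_p\bigl(\sym(AX^\top)\bigr)>0\quad\text{for~\eqref{eq:P}},\qquad
\lambda_p(X^\top CX)>\lambda_{p+1}(C)\quad\text{for~\eqref{eq:E}}.
\]
The admissible points form an open set.

\begin{theorem}[Procrustes problem]\label{thm:P}
Every Skewon trajectory for~\eqref{eq:P} with an admissible initial point satisfies
\[
X(t)=\msign(A)\qquad\text{for all }t\ge\pi p.
\]
Every $X$ with $\rank\begin{bmatrix}A&X\end{bmatrix}=2p$ is admissible. In particular, almost every point is admissible when $n\ge2p$.
\end{theorem}

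\begin{proof}
Write $W=AX^\top=S+N$. Then $\dim\ker W=n-p$, and the quadratic form of $S$ vanishes on $\ker W$. By Proposition~\ref{prop:frame}, the eigenvalues of $S$ are nondecreasing. Hence $\pos S\ge p$ at all times, which is~(a).

Suppose that $Nv=0$ and $v^\top Sv<0$. Then $v\notin\ker W$, and for every $k\in\ker W$ we have $k^\top Sv=k^\top W^\top v=0$. So $S$ is negative semidefinite on $\ker W\oplus\spn(v)$. This space has dimension $n-p+1$, which contradicts~(a). Thus~(b) holds.

By Proposition~\ref{prop:count}, at time $\pi p$ the matrix $S$ is positive definite on a $p$-dimensional subspace $V\subset\ker N$. Then $V\cap\ker W=\{0\}$, so $\R^n=V\oplus\ker W$. The form $x^\top Ny$ vanishes if one argument lies in $V$, and also if both lie in $\ker W$. Therefore $N=0$. Now $W=S$ has rank $p$ and $p$ positive eigenvalues, so $W\succeq0$. It follows that
\[
A=WX=W^\top X=X(A^\top X),\qquad A^\top X=X^\top WX\succeq0.
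\]
This is the polar decomposition of $A$, so $X(\pi p)=\msign(A)$. The trajectory stays there because $f$ does not increase and the minimizer is unique.

The second assertion follows from the law of inertia and the identity
\[
2S=\begin{bmatrix}A&X\end{bmatrix}\begin{bmatrix}0&I_p\\I_p&0\end{bmatrix}\begin{bmatrix}A&X\end{bmatrix}^\top.\qedhere
\]
\end{proof}

\begin{theorem}[Eigenvalue problem]\label{thm:E}
For every Skewon trajectory for~\eqref{eq:E} with an admissible initial point, the columns of $X(t)$ span the dominant $p$-dimensional eigenspace of $C$ for all $t\ge\pi p/2$.
\end{theorem}

\begin{proof}
In~\eqref{eq:blocks}, the block $F$ is positive definite initially, hence at all times. This is~(a). If $R^\top u=0$ and $u^\top Gu<0$, then the matrix~\eqref{eq:blocks} is positive definite on $\R^p\oplus\spn(u)$, although it has at most $p$ positive eigenvalues. This proves~(b). Since $R$ has $p$ columns, Proposition~\ref{prop:count} gives $R=0$ when $2t=\pi p$. The range of $X$ is then invariant under $C$, and the $p$ eigenvalues of $C$ on it exceed $\lambda_{p+1}(C)$. So it is the dominant eigenspace, and it remains so because $f$ does not increase.
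\end{proof}

\begin{remark}
For a general $C$, admissibility is a warm-start condition. In the spiked model, where $\lambda_p(C)>\lambda_{p+1}(C)=\dots=\lambda_n(C)$, it says only that $V^\top X$ is invertible for a basis $V$ of the dominant eigenspace. It then holds for almost every $X$.
\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}
Suppose that $\sigma_1(A)>\dots>\sigma_p(A)$, respectively $\lambda_1(C)>\dots>\lambda_{p+1}(C)$. Then, for these data, the time $\pi p$ in Theorem~\ref{thm:P}, respectively $\pi p/2$ in Theorem~\ref{thm:E}, cannot be decreased.
\end{proposition}

\begin{proof}
For~\eqref{eq:P} put $C=AX_*^\top$, and for~\eqref{eq:E} subtract $\lambda_{p+1}(C)I$ from $C$. In a suitable basis, $C=\diag(\gamma_1,\dots,\gamma_n)$ with $\gamma_1>\dots>\gamma_{p+1}=0$. Let $\mathcal{E}=\spn(e_1,\dots,e_{p+1})$. For $L>0$ define $v\in\mathcal{E}$ and a curve of unit vectors by
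\[
v_1=1,\qquad \frac{v_{i+1}}{v_i}=e^{-L(i-1/2)(\gamma_i-\gamma_{i+1})}\quad(1\le i\le p),\qquad
y(s)=\frac{e^{-sC}v}{\|e^{-sC}v\|_2}.
\]
At $s=Lk$ we have $y_{i+1}/y_i=e^{L(k-i+1/2)(\gamma_i-\gamma_{i+1})}$. Hence $y(Lk)\to e_{k+1}$ as $L\to\infty$, for $k=0,\dots,p$. The arc $0\le s\le Lp$ therefore has length at least $\pi p/2-o(1)$.

The velocity of $y$ is $-r$, where $r=Cy-(y^\top Cy)y$. It is nonzero because $y$ is never an eigenvector. Put $u=r/\|r\|_2$ and $Y=yu^\top-uy^\top$, and reparametrize $y$ by arc length. Then
\[
\dot y=-u=Yy,\qquad yy^\top C-Cyy^\top=\|r\|_2\,Y.
\]
The nonzero singular values of $Y$ equal $1$, so $Y$ satisfies~\eqref{eq:Y} whenever $N$ is a positive multiple of $Y$. The $p$-dimensional space $V=\mathcal{E}\cap y(0)^\perp$ does not contain $e_{p+1}$, so $C$ is positive definite on it.

For~\eqref{eq:P}, let $X(t)=(I-2yy^\top)X_*$ with $y=y(t/2)$. Then $AX^\top=C(I-2yy^\top)$, so $N=\|r\|_2Y$. Moreover, $\dot X=(uy^\top+yu^\top)X_*=YX$. The forms of $S(0)$ and $C$ agree on $V$, so $X(0)$ is admissible. This trajectory has $N\ne0$ up to time $\pi p-o(1)$.

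For~\eqref{eq:E}, let $X(0)$ be an orthonormal basis of $V$, which is admissible, and let $\dot X=YX$ with $y=y(t)$. Then $X(t)$ spans $\mathcal{E}\cap y(t)^\perp$, so $N=\frac12\|r\|_2Y$. This trajectory has $N\ne0$ up to time $\pi p/2-o(1)$.
\end{proof}

\section{Inexact updates and gradient flows}\label{sec:inexact}

We now replace the polar factor of $N$ by a differentiable map $\Psi$ and consider, for~\eqref{eq:P}, the flow
\begin{equation}\label{eq:psi}
\dot X=\Psi(N(X))\,X.
\end{equation}

\begin{assumption}\label{ass:psi}
The map $\Psi:\mathcal{A}^n\to\mathcal{A}^n$ is $C^1$ and odd, and $\Psi(QNQ^\top)=Q\Psi(N)Q^\top$ for all $Q\in O(n)$. Its derivative at $0$ is $\kappa$ times the identity for some $\kappa>0$, and $\langle\Psi(N),N\rangle>0$ for $N\ne0$.
\end{assumption}

The choice $\Psi(N)=2N$ gives $\dot X=A-XA^\top X$, the gradient flow in the canonical metric. For every $\delta>0$, the assumption also covers the smoothed polar factor $N(N^\top N+\delta^2I)^{-1/2}$, and any fixed number of Newton--Schulz steps applied to $N/(\|N\|_F+\delta)$. In the last case we require only that the resulting odd polynomial is positive on $(0,1)$ and has positive slope at $0$.

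\begin{theorem}[Cost of inexactness]\label{thm:inexact}
Let $n\ge2p$ and $\sigma_1(A)>\dots>\sigma_p(A)>0$.
\begin{enumerate}
\item Under Assumption~\ref{ass:psi}, for every $\varepsilon>0$ there is a nonempty open set of admissible initial points from which the solution of~\eqref{eq:psi} has
\[
\Len(X)>\frac{\pi p(p+1)}{2}-\varepsilon.
\]
\item For the canonical gradient flow, $\Len(X)\le\pi p(p+1)/2$ from every admissible initial point.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:inexact}.
\end{proof}

Thus, for the same data and the same set of initial points, the exact update shortens the worst-case path by a factor of at least $(p+1)/2$. Since length is unchanged by reparametrization, no scalar normalization of the flow~\eqref{eq:psi} recovers this factor. The open set in part~1 depends on $\Psi$ and may be very small. The theorem makes no claim about a typical initial point.

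\begin{remark}
The two constants have an informal explanation. The stationary points of~\eqref{eq:P} correspond to strings of $p$ signs, and the minimizer to the string of pluses. A rotation through the angle $\pi$ moves a minus one place to the right, or removes it from the last place. A differentiable flow can be made to perform these moves one at a time, which takes up to $1+2+\dots+p$ moves. Condition~(b) prevents the exact flow from leaving a minus idle, so its moves overlap in time.
\end{remark}

\section{Convergence guarantees for the iteration}\label{sec:discrete}

We return to the discrete algorithm, with no momentum and an exact polar factor. Put $T_*=\pi p$ for~\eqref{eq:P} and $T_*=\pi p/2$ for~\eqref{eq:E}. Let $d(X)$ be the spectral distance from $X$ to the set of global minimizers.

\begin{theorem}\label{thm:discrete}
Let $X_0$ be admissible. For every $\varepsilon>0$ there is $\bar\eta>0$ such that every run of Skewon from $X_0$ with step sizes at most $\bar\eta$ satisfies
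\[
d(X_k)\le\varepsilon\qquad\text{whenever}\qquad \eta_0+\dots+\eta_{k-1}\ge T_*.
\]
\end{theorem}

\begin{proof}
The minimizers form a compact set of admissible points. After decreasing $\varepsilon$, the compact set $\mathcal{K}=\{X_0\}\cup\{X\mid d(X)\le\varepsilon\}$ consists of admissible points. We claim that there is $\bar\eta\le T_*$ such that every run that starts in $\mathcal{K}$ and has steps at most $\bar\eta$ satisfies $d(X_k)\le\varepsilon$ for $t_k\in[T_*,3T_*]$. Otherwise there are violating runs with steps tending to zero, which we may continue up to time $3T_*$. Proposition~\ref{prop:limit} then gives a trajectory from $\mathcal{K}$ with $d(X(t))\ge\varepsilon$ at some $t\ge T_*$. This contradicts Theorem~\ref{thm:P} or~\ref{thm:E}.

A run that passes time $2T_*$ has an iterate with $t_k\in[T_*,2T_*]$, and this iterate lies in $\mathcal{K}$. Applying the claim from there, and repeating, covers all later times.
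\end{proof}

The threshold $\bar\eta$ depends on the data, on $X_0$ and on the retraction. Theorem~\ref{thm:discrete} therefore bounds the required sum of step sizes. It does not give a condition-free number of iterations.

\section{Conclusion}

We determined the worst-case termination time of the Skewon flow from admissible initial points: $\pi p$ for the Procrustes problem and $\pi p/2$ for the eigenvalue problem. For the Procrustes problem with $n\ge2p$, the linear dependence on $p$ requires the exact update, since every approximation satisfying Assumption~\ref{ass:psi} has a quadratic worst case. We have not settled what happens from almost every initial point for~\eqref{eq:P} with $n<2p$, or for~\eqref{eq:E} with a general spectrum. Theorem~\ref{thm:inertia} still holds there, but condition~(b) is no longer automatic.

\appendix
\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

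\begin{proof}
By compactness and Proposition~\ref{prop:source}, uniformly over all runs with small steps,
\[
X_{k+1}-X_k=\eta_kB_k+O(\eta_k^2),\qquad
f(X_{k+1})-f(X_k)=-\eta_k\|N(X_k)\|_*+O(\eta_k^2).
\]
The interpolants are thus $(1+o(1))$-Lipschitz in the spectral norm. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz curve $X$ in $\St(n,p)$. Its derivative is feasible for the SMP almost everywhere, so $\langle\nabla f(X),\dot X\rangle\ge-\|N(X)\|_*$. Summing the second expansion and passing to the limit gives
\[
\int_0^T\langle\nabla f(X),\dot X\rangle\,dt=f(X(T))-f(X(0))=-\int_0^T\|N(X)\|_*\,dt.
\]
Hence equality holds almost everywhere, and $X$ is a Skewon trajectory. Concatenation gives trajectories on $[0,\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}

We use the inclination lemma~\cite[Chapter~2, \S7]{palis} in the following form. Let $Z$ be a hyperbolic equilibrium of a $C^1$ vector field on a compact manifold, with flow $\phi_t$ and with stable and unstable manifolds $W^s(Z)$ and $W^u(Z)$. If a $C^1$ disc $\Delta$ meets $W^s(Z)$ transversally at some point, then every neighbourhood of every point of $W^u(Z)$ meets $\phi_t(\Delta)$ for arbitrarily large $t$.

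\begin{proof}[Proof of part 1]
We construct a chain of $p(p+1)/2$ connecting orbits, show that they are transversal, and glue them.

\emph{Reduction to the orthogonal group.}
Choose bases in which $A$ is diagonal, and put $C=\diag(\sigma_1,\dots,\sigma_p,\sigma_{p+1})$ with $\sigma_{p+1}=0$. If $N$ is supported on a subspace, then so is $\Psi(N)$, because it is skew-symmetric and commutes with every orthogonal matrix that fixes this subspace pointwise. We may therefore restrict $\Psi$ to $\mathcal{A}^{p+1}$ and consider
\begin{equation}\label{eq:Z}
\dot Z=\Psi\bigl(\skw(CZ^\top)\bigr)Z,\qquad Z\in O(p+1).
\end{equation}
The first $p$ columns of $Z$, padded with zero rows, form a solution $X$ of~\eqref{eq:psi}. Lengths below refer to this $X$.

Equation~\eqref{eq:Z} has three kinds of symmetries: conjugation by diagonal sign matrices, a change of sign of the last column, and transposition. The first holds by equivariance and the second because $\sigma_{p+1}=0$. The third follows from equivariance, oddness and the identity $Z^\top\skw(CZ^\top)Z=-\skw(CZ)$.

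Each $Z_\epsilon=\diag(\epsilon_1,\dots,\epsilon_{p+1})$ with $\epsilon_a=\pm1$ is an equilibrium. In the coordinates $Z=e^{\Omega}Z_\epsilon$, the linearization is
\begin{equation}\label{eq:lin}
\dot\Omega_{ab}=-\tfrac\kappa2(s_a+s_b)\,\Omega_{ab},\qquad s_a=\epsilon_a\sigma_a,\quad a<b.
\end{equation}
The $\sigma_a$ are distinct, so these equilibria are hyperbolic.

\emph{Connecting orbits.}
Suppose that $(\epsilon_i,\epsilon_{i+1})=(-1,1)$. Replace the corresponding $2\times2$ block of $Z_\epsilon$ by $I-2yy^\top$, where $y=\cos\theta\,e_i+\sin\theta\,e_{i+1}$ and $0<\theta<\pi/2$. Then
\[
N=(\sigma_i-\sigma_{i+1})\sin\theta\cos\theta\,(e_{i+1}e_i^\top-e_ie_{i+1}^\top).
\]
The matrix $\Psi(N)$ is supported on the same plane, so it is a positive multiple of $N$. Hence this arc is an orbit with $\dot\theta>0$. It leads from $Z_\epsilon$ to the equilibrium $Z_{\epsilon'}$ in which the two signs are exchanged. Column $i$ travels on the unit sphere from $-e_i$ to $e_i$, so the orbit has length at least $\pi$.

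\emph{Transversality.}
Along this orbit put $v_i=y$, $v_{i+1}=-\sin\theta\,e_i+\cos\theta\,e_{i+1}$, and $v_a=e_a$ for the other indices. Then $Zv_a=\epsilon_av_a$ for all $a$. The tangent space of $O(p+1)$ at $Z$ is the direct sum of the lines
\[
L_{ab}=\R\,(v_av_b^\top-v_bv_a^\top)Z,\qquad a<b.
\]
The orbit is fixed pointwise by transposition and by conjugation with any sign matrix $\diag(d)$ with $d_i=d_{i+1}$. These maps act on $L_{ab}$ by the factors $-\epsilon_a\epsilon_b$ and $d_ad_b$, respectively. The conjugations distinguish any two index pairs except $\{a,i\}$ and $\{a,i+1\}$, and transposition distinguishes these. So the lines carry distinct characters, and every subspace invariant under these maps is a sum of some of them.

This applies to the tangent spaces of $W^u(Z_\epsilon)$ and $W^s(Z_{\epsilon'})$ along the orbit. By continuity, the lines that occur do not depend on $\theta$ and can be read off from~\eqref{eq:lin} at the endpoints. Thus $L_{ab}$ is tangent to $W^u(Z_\epsilon)$ if $s_a+s_b<0$, and to $W^s(Z_{\epsilon'})$ if $s'_a+s'_b>0$, where
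\[
(s_i,s_{i+1})=(-\sigma_i,\sigma_{i+1}),\qquad (s'_i,s'_{i+1})=(-\sigma_{i+1},\sigma_i),\qquad s'_a=s_a\ \text{ otherwise}.
\]
For $a\notin\{i,i+1\}$ we have $|s_a|\notin[\sigma_{i+1},\sigma_i]$. Hence $s_a+s_b$ and $s'_a+s'_b$ have the same nonzero sign unless $\{a,b\}=\{i,i+1\}$, and in that case $s_a+s_b<0$. Every line is therefore tangent to at least one of the two manifolds, and they meet transversally.

\emph{Gluing.}
Start with $\epsilon_1=\dots=\epsilon_p=-1$. Repeatedly take the largest $i\le p$ with $\epsilon_i=-1$, and follow the orbit that reverses $\epsilon_i$ and $\epsilon_{i+1}$. When $i=p$ and $\epsilon_{p+1}=-1$, this orbit is obtained from the one above by changing the sign of the last column, and it is again transversal. We obtain equilibria $Z_0,\dots,Z_J$ with $J=p(p+1)/2$, joined by transversal orbits of length at least $\pi$.

Let $g(Z)\in[0,\infty]$ be the length of the forward orbit of $Z$. It is a supremum of continuous functions, hence lower semicontinuous. We show by downward induction that the supremum of $g$ on $W^u(Z_j)$ is at least $(J-j)\pi$. This is trivial for $j=J$. Assume it for $j+1$, and let $\delta>0$. The open set
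\[
\mathcal{U}=\{Z\mid g(Z)>(J-j-1)\pi-\delta\}
\]
meets $W^u(Z_{j+1})$. Choose a point on the orbit from $Z_j$ to $Z_{j+1}$ and a time $T$ such that its orbit over $[0,T]$ is longer than $\pi-\delta$. The same holds for all points of a small disc $\Delta$ around it in $W^u(Z_j)$. By the inclination lemma, some point of $\Delta$ lies in $\mathcal{U}$ at a time after $T$. At this point $g>(J-j)\pi-2\delta$, which completes the induction.

Finally, the length of the forward orbit of~\eqref{eq:psi} is lower semicontinuous on all of $\St(n,p)$. The set where it exceeds $J\pi-\varepsilon$ is thus open and nonempty. It meets the admissible set, which is open and dense for $n\ge2p$.
\end{proof}

\begin{proof}[Proof of part 2]
The computation in Proposition~\ref{prop:frame}, with $Y=2N$, gives $\frac{d}{dt}(Q^\top SQ)=2Q^\top N^\top NQ$. So the eigenvalues $\lambda_j=\lambda_j(S)$ are nondecreasing and Lipschitz. The nonzero singular values of $N$ occur in pairs, whence
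\begin{equation}\label{eq:speed}
\sum_j\dot\lambda_j=2\|N\|_F^2\ge4\|N\|_2^2,\qquad \|\dot X\|_2\le2\|N\|_2.
\end{equation}

Let $\Lambda=\{0,\pm\sigma_1,\dots,\pm\sigma_p\}$. On each gap $(a,b)$ between consecutive points of $\Lambda$, put $w(\lambda)=\sqrt{(\lambda-a)(b-\lambda)}$, so that $\int_a^b d\lambda/w(\lambda)=\pi$. We apply the argument of the Kato--Temple inequality~\cite{kato} to
\[
M=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad W=AX^\top.
\]
The spectrum of $M$ lies in $\Lambda$, so $(M-aI)(M-bI)\succeq0$. Let $Sv=\lambda v$ with $\|v\|_2=1$ and $a<\lambda<b$, and put $z=(v,v)/\sqrt2$. Then $Mz=\lambda z+(Nv,-Nv)/\sqrt2$, and the two terms are orthogonal. Hence
\[
0\le z^\top(M-aI)(M-bI)z=\|Nv\|_2^2-w(\lambda)^2,
\]
and so $w(\lambda)\le\|N\|_2$.

We have $\dot\lambda_j=0$ almost everywhere on the set of times where $\lambda_j\in\Lambda$. Together with~\eqref{eq:speed}, this gives
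\[
2\|\dot X\|_2\le\sum_{j:\ \lambda_j\notin\Lambda}\frac{\dot\lambda_j}{w(\lambda_j)}\qquad\text{almost everywhere}.
\]
By monotonicity, each eigenvalue contributes at most $\pi$ to the integral of the right-hand side for each gap that it visits.

The Fan--Hoffman inequality~\cite{fan} states that $\lambda_j(\sym W)\le\sigma_j(W)$ for every square $W$. Apply it to $W$ and $-W$, and use admissibility. For $j\le p$ we get $\lambda_j\in[0,\sigma_j]$ and $\lambda_{n+1-j}\in[-\sigma_j,0]$, and all other eigenvalues vanish. Each of these two intervals contains $p+1-j$ gaps. Therefore
\[
2\Len(X)\le2\pi\sum_{j=1}^p(p+1-j)=\pi p(p+1).\qedhere
\]
\end{proof}

\end{document}
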